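# A Short Convergence Proof for Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ghosh, Lu, and Nowicki recently bounded the squared kernelized Stein discrepancy of Stein Variational Gradient Descent (SVGD) by $O(1/T)$ in the mean-field regime, and by $O(1/N)$ for $N$ particles after $T=N^2$ iterations. We give a short proof of both theorems under the same assumptions, for all of their stepsizes, and with the same constants. Instead of following the entropy of the iterates, we change variables once, for the whole run. The steps of SVGD expand volume as measured by the target, and the total volume is one. The argument also shows that $N^{3/2}$ iterations suffice for the $O(1/N)$ rate, even without their optional self-interaction assumption. This answers a question they left open.

## 1 Introduction

SVGD (Liu & Wang, 2016) approximates a distribution $\mathsf Q\propto e^{-V}$ by moving particles along a vector field built from a kernel. Its accuracy is usually measured by the Kernelized Stein Discrepancy (KSD). Liu, Ghosh, Lu, and Nowicki (2026), henceforth LGLN, proved convergence rates under weak assumptions, both for the population limit and for finitely many particles.

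In the mean-field regime, their Theorem 1 (in full, Theorem 5) needs only a one-sided curvature bound on $V$, so it covers Gaussian mixtures. The longest part of its proof shows that the update exists. That part passes through an exponential moment of $|\nabla V|$ and a bound on $\mathbb E|\nabla V|$ by the Kullback–Leibler (KL) divergence.

*Q1: Can existence and convergence of Mean-Field SVGD be read off from one inequality?*

In the finite-particle regime, their Theorem 3 (in full, Theorem 8) covers smooth potentials, including Gaussian ones. The update is only shown to be injective on the configurations reachable at each time. The proof therefore follows both these sets and the joint density, using a localized entropy identity and invariance of domain.

*Q2: Can the same inequality handle Finite-Particle SVGD, with no analysis of the evolving law?*

### 1.1 Our Contributions

The answer to both questions is yes. The inequality is Lemma 1, which says that the total log-expansion of any admissible sequence of steps is, on average, at most the initial KL divergence. The steps need not all be SVGD steps. We can therefore obtain a priori bounds by appending one *test step* to the run.

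1. For *Q1*, Theorem 1 contains Theorems 1, 2, 5, and 6 of LGLN. Taking a translation as the test step proves existence and removes the need for their Lemmas 8–10 and 13.
2. For *Q2*, Theorem 2 and Corollary 1 contain their Theorems 3, 4, 8, and 9. Apart from Lemma 1, the proof consists of three deterministic estimates. It uses no density of any later iterate, no localized entropy identity (their Lemma 6), and no invariance of domain.
3. Theorem 3, which is not needed for the above, takes a gradient step as the test step. It gives the rate $O(1/N)$ after $\lceil N^{3/2}\rceil$ iterations without the self-interaction assumption. In that setting LGLN obtain $O(N^{-2/3})$.

### 1.2 Related Work

**SVGD in discrete time.** Mean-field analyses rest on a one-step descent inequality for the KL divergence (Liu, 2017; Korba et al., 2020; Salim et al., 2022). Shi & Mackey (2023) proved the first finite-particle rate. Banerjee et al. (2025) reached $O(1/N)$ by studying the joint law relative to $\mathsf Q^{\otimes N}$, under a growth condition in discrete time. He et al. (2026) extended that method to regularized SVGD. We know of no proof other than that of LGLN at the present level of generality.

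Several pointwise estimates below come from these works, and we prove them again.

- The Taylor and log-determinant bounds are standard in the mean-field papers.
- The reference measure $\mathsf Q^{\otimes N}$, the separation of the self-interaction term, and the tracking of the average potential are due to Banerjee et al. (2025).
- Our Lemma 2(a) is Lemma 20 of LGLN. The trace and Frobenius bounds behind Lemma 2(c) appear in their Lemmas 18 and 19.
- Bounding the drift by trying a shorter step is the idea of their Lemma 15. Their Lemma 9 uses a gradient step as a change of variables.

**Change-of-variables inequalities.** The first conclusion of Lemma 1 is a one-sided form of the identity of Jarzynski (2002). The second is the easy direction of the variational formula of Donsker & Varadhan (1983). Controlling $\nabla V$ through translations of the target is also a known idea; see Altschuler & Chewi (2026). Our contribution is to apply these facts to a whole SVGD run followed by a test step.

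## 2 Preliminaries

**Notation.** We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $Ju$ for the Jacobian of $u$, and $[T]=\{1,\dots,T\}$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. A subscript 2 on a derivative refers to the second argument. The symbol $\lesssim$ hides a universal constant.

**Objective.** The target is a probability measure $\mathsf Q\propto e^{-V}$ on $\mathbb R^d$. For $\beta>0$, we call $V$ *$\beta$-upper smooth* if it is differentiable and
$$V(y)\le V(x)+\nabla V(x)\cdot(y-x)+\tfrac\beta2|y-x|^2\qquad\text{for all }x,y.\tag{1}$$

**Reproducing kernel Hilbert space.** Throughout, $K\in C^2(\mathbb R^d\times\mathbb R^d)$ is a nonzero symmetric positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. We reserve $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $\mathcal H^d$. Every $f\in\mathcal H$ is $C^1$, with $f(x)=\langle f,K(\cdot,x)\rangle_{\mathcal H}$ and $\partial_if(x)=\langle f,\partial_{2,i}K(\cdot,x)\rangle_{\mathcal H}$ (Steinwart & Christmann, 2008, Lemma 4.34 and Corollary 4.36). As in LGLN, we assume in both regimes that
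$$K_0=\sup_x\|K(\cdot,x)\|_{\mathcal H}<\infty,\qquad K_1=\sup_x\|\nabla_2K(\cdot,x)\|<\infty .$$
Cauchy–Schwarz then gives $|K|\le K_0^2$, $|\nabla_2K|\le K_0K_1$, and, for $f\in\mathcal H^d$,
$$|f(x)|\le K_0\|f\|,\qquad \|Jf(x)\|_{\rm F}\le K_1\|f\|,\qquad |\operatorname{div}f(x)|=|\langle f,\nabla_2K(\cdot,x)\rangle|\le K_1\|f\|.\tag{2}$$

**Kernelized Stein discrepancy.** Put $\xi_y=K(\cdot,y)\nabla V(y)-\nabla_2K(\cdot,y)\in\mathcal H^d$. Then
$$\langle\xi_y,f\rangle=\nabla V(y)\cdot f(y)-\operatorname{div}f(y),\qquad\|\xi_y\|\le K_0|\nabla V(y)|+K_1.\tag{3}$$
If $\mathbb E_{\mathsf P}|\nabla V|<\infty$, the Bochner integral $g[\mathsf P]=\mathbb E_{y\sim\mathsf P}\,\xi_y$ exists, and
$$\mathsf{KSD}(\mathsf P\|\mathsf Q):=\sup_{\|f\|\le1}\mathbb E_{\mathsf P}[\operatorname{div}f-\nabla V\cdot f]=\|g[\mathsf P]\|.$$
Since $g$ is affine in $\mathsf P$, both $\mathsf{KSD}$ and $\mathsf{KSD}^2$ are convex in $\mathsf P$.

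## 3 Stein Variational Gradient Descent

### 3.1 Mean-Field SVGD

**Algorithm 1** (Liu & Wang, 2016). Given $\mathsf P_1$ and stepsizes $\eta_t>0$, set $\mathsf P_{t+1}=(I-\eta_tg_t)_\#\mathsf P_t$ for $t\in[T]$, where $g_t=g[\mathsf P_t]$.

We call step $t$ *well defined* if $\mathbb E_{\mathsf P_t}|\nabla V|<\infty$.

**Assumption 1.** *$V$ is $\beta$-upper smooth, and $H:=\mathsf{KL}(\mathsf P_1\|\mathsf Q)<\infty$.*

**Discussion of Assumption 1.** Together with the kernel conditions of Section 2, this is exactly Assumption 1 of LGLN.

**Convergence rates.** Let $L=K_0^2\beta+2K_1^2$, $M=8K_1^2H$, and $w_t=\eta_t-L\eta_t^2/2$.

**Theorem 1.** *Under Assumption 1, every step of Algorithm 1 is well defined in both of the following cases.*

*(a) If*
$$1/\eta_t\ge\max\{L/2,\ M,\ \sqrt{LM}\}\qquad\text{for all }t\in[T],\tag{4}$$
*then $\sum_tw_t\,\mathsf{KSD}^2(\mathsf P_t\|\mathsf Q)\le H$. In particular, the choice $\eta_t=1/\max\{L,M+\sqrt{LM}\}$ gives*
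$$\mathsf{KSD}^2\Big(\frac1T\sum_t\mathsf P_t\,\Big\|\,\mathsf Q\Big)\le\frac{3LH+24K_1^2H^2}{T}.$$

*(b) If $\eta_t=\gamma_t/\|g_t\|$ with $2K_1\gamma_t\le1$, and no move is made when $g_t=0$, then*
$$\sum_t\gamma_t\,\mathsf{KSD}(\mathsf P_t\|\mathsf Q)\le H+\frac L2\sum_t\gamma_t^2 .$$

LGLN require $1/\eta_t\ge\max\{L/2,M+\sqrt{LM}\}$, which implies (4). By convexity, (a) gives their Theorems 1 and 5, and (b) gives their Theorem 6. For $\gamma_t=\min\{1/(2K_1),\sqrt{2H/(LT)}\}$, part (b) bounds the KSD of the average by $2K_1H/T+\sqrt{2LH/T}$, which is their Theorem 2.

**Proofs.** See Appendices A and B.

### 3.2 Finite-Particle SVGD

**Algorithm 2** (Liu & Wang, 2016). Given $x(1)\in(\mathbb R^d)^N$ and stepsizes $\eta_t>0$, set
$$x_i(t+1)=x_i(t)-\eta_t\,g[\hat{\mathsf P}_t](x_i(t)),\qquad\hat{\mathsf P}_t=\frac1N\sum_{j}\delta_{x_j(t)},\qquad i\in[N],\ t\in[T].$$

**Assumption 2.**

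1. *$V$ is twice differentiable, $\|\nabla^2V\|_{\rm op}\le\beta$, and $V_\star:=\inf V>-\infty$.*
2. *The random point $x(1)$ lies in $S=\{x:\frac1N\sum_iV(x_i)<V^\star\}$, and $\mathsf{KL}(\mathrm{Law}(x(1))\|\mathsf Q^{\otimes N})\le hN$, for constants $V^\star$ and $h>0$.*
3. *$K_2:=\sup_{y,z}\|\nabla_2^2K(y,z)\|_{\rm F}<\infty$.*
4. *(Optional) For all $y$, the self-interaction $\sigma(y):=\nabla_2K(y,y)\cdot\nabla V(y)+K(y,y)\Delta V(y)-\Delta_2K(y,y)$ is at most $C_\star d$.*

**Discussion of Assumption 2.** Together with Section 2, this is Assumption 2 of LGLN, where $h$ is written $C_{\mathsf{KL}}d$.

**Convergence rates.** Define
$$\lambda=K_0^2\beta+K_1^2+K_2,\qquad b=dK_0^4\beta^2+K_2^2,\qquad \sigma_0=dK_0^2\beta+\sqrt d\,K_2,\qquad\kappa=K_0^2K_1^4\beta,$$
$$a_t=\Big(2K_0^2K_1^2\beta(V^\star-V_\star)+\kappa\sum_{s<t}\eta_s\Big)^{1/2}.$$

**Theorem 2.** *Suppose that Assumptions 2.1–2.3 hold and that*
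$$1/\eta_t\ge\max\{K_0^2\beta+4K_1^2,\ 2\lambda+4a_t\}\qquad\text{for all }t\in[T].\tag{5}$$
*Let $\mathcal E=\sum_t\big[\eta_tc_t+6\eta_t^2(a_t^2+b)\big]$ with $c_t=a_t+\sigma_0$. Under Assumption 2.4, one may take $c_t=C_\star d$ instead. Then*
$$\mathbb E\,\mathsf{KSD}^2\Big(\frac{\sum_t\eta_t\hat{\mathsf P}_t}{\sum_t\eta_t}\,\Big\|\,\mathsf Q\Big)\le\frac{2(hN+\mathcal E)}{N\sum_t\eta_t}.\tag{6}$$

With $c_t=C_\star d$, this is the bound in Theorem 8 of LGLN. With $c_t=a_t+\sigma_0\le a_1+\sigma_0+(\kappa\sum_{s<t}\eta_s)^{1/2}$, it gives the bound in their Theorem 9. Their stepsize condition is $\eta_t\le1/(2\Lambda_t)$, where
$$\Lambda_t^2=5(K_0^4\beta^2+K_1^4+K_2^2)+10Na_t^2 .$$
It implies (5), because Cauchy–Schwarz gives $\lambda+2a_t\le\Lambda_t$ and $K_0^2\beta+4K_1^2\le2\Lambda_t$. Substituting their constant stepsizes yields their rates.

**Corollary 1.** *Under Assumptions 2.1–2.4, let every $\eta_t$ equal*
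$$\eta=\min\Big\{\frac1{4\Lambda_1},\ (160\kappa NT)^{-1/3},\ \Big(\frac{hN}{(a_1^2+b)T}\Big)^{1/2},\ \Big(\frac{hN}{\kappa T^2}\Big)^{1/3}\Big\}.\tag{7}$$
*Then*
$$\mathbb E\,\mathsf{KSD}^2\Big(\frac1T\sum_t\hat{\mathsf P}_t\,\Big\|\,\mathsf Q\Big)\lesssim\frac{h(\lambda+a_1\sqrt N)}T+\frac{h(\kappa N)^{1/3}}{T^{2/3}}+\sqrt{\frac{h(a_1^2+b)}{NT}}+\Big(\frac{h^2\kappa}{NT}\Big)^{1/3}+\frac{C_\star d}N.\tag{8}$$
*Without Assumption 2.4, add $(h^2N^2/\kappa)^{1/3}/T$ as a fifth entry in (7). Then (8) holds with its last term replaced by $(a_1+\sigma_0)/N+(h\kappa)^{1/3}N^{-2/3}$.*

The first statement at $T=N^2$ is Theorem 3 of LGLN. The second at $T=N^{3/2}$ is their Theorem 4. Both can be improved in their dependence on $N$.

**Theorem 3.** *Under Assumptions 2.1–2.3, let a constant stepsize $\eta$ satisfy (5) and $\eta T\le N$. Then*
$$\mathbb E\,\mathsf{KSD}^2\Big(\frac1T\sum_t\hat{\mathsf P}_t\,\Big\|\,\mathsf Q\Big)\le\frac C{\eta T},$$
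*where $C$ depends only on $d,\beta,K_0,K_1,K_2,h$. In particular, for a small enough $c>0$ independent of $N$, the choices $\eta=c/\sqrt N$ and $T=\lceil N^{3/2}\rceil$ give the rate $O(1/N)$.*

**Proofs.** See Appendices A and C.

## 4 Conclusion

One volume inequality yields the mean-field and finite-particle rates of LGLN. It also shows that their self-interaction assumption is unnecessary for the rate $O(1/N)$. Our finite-particle argument still needs $\nabla V$ to be Lipschitz, so their question about upper smooth potentials in that regime remains open. We also do not know whether $O(N)$ iterations suffice under Assumption 2.

## References

J. M. Altschuler and S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. *IEEE Transactions on Information Theory*, 72(1):42–57, 2026.

S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025. arXiv:2409.08469.

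M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time. IV. *Communications on Pure and Applied Mathematics*, 36(2):183–212, 1983.

Y. He, K. Balasubramanian, S. Banerjee, and P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.

C. Jarzynski. Targeted free energy perturbation. *Physical Review E*, 65:046122, 2002.

A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

Z. Liu, S. Ghosh, Y. Lu, and T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2026.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

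A. Salim, L. Sun, and P. Richtárik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. *ICML*, 2022.

J. Shi and L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. *NeurIPS*, 2023.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

## A General Technical Lemma

We use the classical change-of-variables formula (Rudin, 1987, Theorem 7.26). If $S\subseteq\mathbb R^n$ is open and $\Phi:S\to\mathbb R^n$ is differentiable and injective, then $\int_S(f\circ\Phi)\,|\det J\Phi|=\int_{\Phi(S)}f$ for every Borel $f\ge0$. Continuity of $J\Phi$ is not required.

Let $\pi\propto e^{-U}$ be a probability measure on $\mathbb R^n$, with $U$ being $\beta$-upper smooth. Define the *gain* of a differentiable vector field $u$ by
$$\Gamma[u]=\nabla U\cdot u-\operatorname{div}u-\tfrac\beta2|u|^2-\|Ju\|_{\rm F}^2 .$$

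**Lemma 1.** *Let $S\subseteq\mathbb R^n$ be open, and let $u_1,\dots,u_m:\mathbb R^n\to\mathbb R^n$ be differentiable. Suppose that every trajectory $z_{t+1}=z_t-u_t(z_t)$ with $z_1\in S$ satisfies*
$$|u_t(y)-u_t(z_t)|\le\tfrac12|y-z_t|\qquad\text{for all }y\in\mathbb R^n,\ t\in[m].\tag{9}$$
*Then the total gain $R(z_1)=\sum_t\Gamma[u_t](z_t)$ satisfies $\int_Se^R\,d\pi\le1$. Consequently, if $\mathsf P(S)=1$ and $\mathsf{KL}(\mathsf P\|\pi)<\infty$, then the positive part of $R$ is $\mathsf P$-integrable and*
$$\mathbb E_{\mathsf P}R\le\mathsf{KL}(\mathsf P\|\pi).$$

*Proof.* By (9), the matrix $A=Ju_t(z_t)$ has $\|A\|_{\rm op}\le\frac12$. Hence $|\operatorname{Tr}A^k|\le\|A\|_{\rm F}\|A^{k-1}\|_{\rm F}\le2^{2-k}\|A\|_{\rm F}^2$ for $k\ge2$, and
$$\log\det(I-A)=-\sum_{k\ge1}\frac{\operatorname{Tr}A^k}k\ge-\operatorname{Tr}A-\|A\|_{\rm F}^2 .$$
Together with upper smoothness, this gives
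$$\Gamma[u_t](z_t)\le U(z_t)-U(z_{t+1})+\log\det\big(I-Ju_t(z_t)\big).$$
Let $\Phi$ be the map $z_1\mapsto z_{m+1}$. Summing over $t$ and using the chain rule, we get $R\le U-U\circ\Phi+\log\det J\Phi$ on $S$. By (9), a step at most halves the distance between two trajectories, so $\Phi$ is injective on $S$. Therefore
$$\int_Se^R\,d\pi\le\pi(\Phi(S))\le1 .$$

Finally, let $\ell=\log(d\mathsf P/d\pi)$, which is $\mathsf P$-integrable. We have $R\le\ell+e^{R-\ell}-1$ almost surely under $\mathsf P$, and $\mathbb E_{\mathsf P}e^{R-\ell}\le\int_Se^R\,d\pi\le1$. Both remaining claims follow. ∎

## B Missing Proofs for Mean-Field SVGD

*Proof of Theorem 1.* We apply Lemma 1 with $U=V$, $S=\mathbb R^d$, and $\mathsf P=\mathsf P_1$. Call step $t$ *short* if it is well defined and $2K_1\eta_t\|g_t\|\le1$. For a short step, (2) shows that $\eta_tg_t$ is $\frac12$-Lipschitz. By (2) and (3), its gain is $\mathsf P_t$-integrable, with
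$$\mathbb E_{\mathsf P_t}\Gamma[\eta_tg_t]\ge\eta_t\|g_t\|^2-\eta_t^2\big(\tfrac\beta2K_0^2+K_1^2\big)\|g_t\|^2=w_t\|g_t\|^2 .$$
Lemma 1 therefore gives
$$\sum_{s\le t}w_s\|g_s\|^2\le H\qquad\text{whenever steps }1,\dots,t\text{ are short.}\tag{10}$$
We show by induction that every step is short. Suppose that steps $1,\dots,t-1$ are.

**Step $t$ is well defined.** Follow these steps by a constant field $u_t\equiv v$, whose gain is $\nabla V\cdot v-\frac\beta2|v|^2$. The earlier gains are integrable, so Lemma 1 shows that the positive part of $\nabla V\cdot v$ is $\mathsf P_t$-integrable. Taking $v=\pm e_1,\dots,\pm e_d$ gives $\mathbb E_{\mathsf P_t}|\nabla V|<\infty$.

**Step $t$ is short.** In case (b), this is the hypothesis. In case (a), put $\alpha=2K_1\|g_t\|$ and try the stepsize $\theta=1/\max\{L,\alpha\}$ in place of $\eta_t$. This test step is short, and its weight $\theta-L\theta^2/2$ is at least $\theta/2$. The earlier weights are nonnegative by (4). Thus (10) gives $\theta\|g_t\|^2\le2H$, whence $\alpha^2\le M\max\{L,\alpha\}$. It follows that $\alpha\le\max\{M,\sqrt{LM}\}\le1/\eta_t$.

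So (10) holds with $t=T$, which proves (a). It also proves (b), where $w_t\|g_t\|^2\ge\gamma_t\|g_t\|-L\gamma_t^2/2$. For the constant stepsize in (a), use convexity together with $w_t\ge\eta_t/2$ and $1/\eta_t\le\frac32(L+M)$. ∎

## C Missing Proofs for Finite-Particle SVGD

### C.1 Theoretical Analysis of Finite-Particle SVGD

Take $\pi=\mathsf Q^{\otimes N}$ and $U(x)=\sum_iV(x_i)$, which is $\beta$-upper smooth on $(\mathbb R^d)^N$. Define
$$g_x=\frac1N\sum_j\xi_{x_j},\qquad G(x)=\big(g_x(x_i)\big)_{i\in[N]},\qquad a(x)=\frac{K_0K_1|\nabla U(x)|}{\sqrt N}.$$
A step of Algorithm 2 is the map $x\mapsto x-\eta_tG(x)$, and $\|g_x\|$ is the KSD of the empirical measure of $x$.

**Lemma 2.** *Suppose that Assumptions 2.1 and 2.3 hold and that $0<\eta\le1/(K_0^2\beta+4K_1^2)$. Then, for all $x,y\in(\mathbb R^d)^N$:*

*(a) $U(x-\eta G(x))\le U(x)+\eta NK_1^2/2$.*

*(b) $|G(x)-G(y)|\le(\lambda+2a(x))\,|x-y|$.*

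*(c) $\Gamma[\eta G](x)\ge\frac{\eta N}2\|g_x\|^2-\frac\eta N\sum_i\sigma(x_i)-6\eta^2(a(x)^2+b)$.*

*Proof.* By (3) and (2),
$$\nabla U(x)\cdot G(x)=N\|g_x\|^2+\sum_i(\operatorname{div}g_x)(x_i),\qquad|G(x)|^2\le NK_0^2\|g_x\|^2.\tag{11}$$

(a) By (1), (11), and (2), the increment of $U$ is at most
$$\eta N\Big(-\|g_x\|^2+K_1\|g_x\|+\frac{\eta K_0^2\beta}2\|g_x\|^2\Big)\le\eta N\Big(K_1\|g_x\|-\frac12\|g_x\|^2\Big)\le\frac{\eta NK_1^2}2 .$$

(b) We first move the evaluation point and then change the field:
$$|g_x(x_i)-g_y(y_i)|\le K_1\|g_x\|\,|x_i-y_i|+\sup_z|g_x(z)-g_y(z)|.$$
By (3), $K_1\|g_x\|\le a(x)+K_1^2$. For the second term, add and subtract $K(z,y_j)\nabla V(x_j)$ to get
$$|\xi_{x_j}(z)-\xi_{y_j}(z)|\le\big(K_0K_1|\nabla V(x_j)|+K_0^2\beta+K_2\big)|x_j-y_j| .$$
Averaging over $j$ and applying Cauchy–Schwarz bounds the supremum by $(a(x)+K_0^2\beta+K_2)|x-y|/\sqrt N$. Now take the $\ell^2$ norm over $i$.

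(c) The same splitting gives $JG(x)=D+B$. Here $D$ is block diagonal with blocks $(Jg_x)(x_i)$, and $B$ has blocks
$$B_{ij}=\frac1N\Big[\nabla V(x_j)\nabla_2K(x_i,x_j)^\top+K(x_i,x_j)\nabla^2V(x_j)-\nabla_2^2K(x_i,x_j)\Big].$$
The three matrices in the bracket have Frobenius norms at most $K_0K_1|\nabla V(x_j)|$, $\sqrt dK_0^2\beta$, and $K_2$. Hence
$$\|B\|_{\rm F}^2\le3(a(x)^2+b),\qquad\operatorname{Tr}B=\frac1N\sum_i\sigma(x_i),\qquad\|D\|_{\rm F}^2\le NK_1^2\|g_x\|^2 .$$
In $\nabla U\cdot G-\operatorname{div}G$, the trace of $D$ cancels the sum in (11). Since $\|D+B\|_{\rm F}^2\le2\|D\|_{\rm F}^2+2\|B\|_{\rm F}^2$, we obtain
$$\Gamma[\eta G](x)\ge\eta N\Big(1-\frac{\eta(K_0^2\beta+4K_1^2)}2\Big)\|g_x\|^2-\eta\operatorname{Tr}B-2\eta^2\|B\|_{\rm F}^2,$$
which implies (c). ∎

### C.2 Proof of Theorem 2

The set $S$ is open. Fix a trajectory starting in it. Taking $y=x-\nabla V(x)/\beta$ in (1) gives $|\nabla V|^2\le2\beta(V-V_\star)$, so Lemma 2(a) yields
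$$a(x(t))^2\le2K_0^2K_1^2\beta\big(U(x(t))/N-V_\star\big)\le a_t^2 .$$
By Lemma 2(b) and (5), the fields $u_t=\eta_tG$ satisfy (9).

Bounding its three terms separately gives $\sigma\le K_0K_1|\nabla V|+\sigma_0$. Thus $\frac1N\sum_i\sigma(x_i(t))\le c_t$ for either choice of $c_t$. By Lemma 2(c), the total gain satisfies
$$R\ge\frac N2\sum_t\eta_t\,\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)-\mathcal E .$$
Lemma 1 gives $\mathbb ER\le hN$, and (6) follows by convexity. ∎

### C.3 Proof of Corollary 1

The first two entries of (7) give $\eta^2\Lambda_t^2\le\eta^2\Lambda_1^2+10\kappa NT\eta^3\le\frac18$, so (5) holds. With $c_t=C_\star d$, the right side of (6) is at most
$$\frac{2h}{\eta T}+\frac{12(a_1^2+b)\eta}N+\frac{6\kappa\eta^2T}N+\frac{2C_\star d}N .$$
In the first term, bound $1/\eta$ by the sum of the reciprocals of the entries of (7). In the second and third terms, bound $\eta$ by the third and fourth entries, respectively. This gives (8).

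Without Assumption 2.4, $C_\star d$ is replaced by $a_1+\sigma_0+\sqrt{\kappa\eta T}$. The fifth entry makes $\sqrt{\kappa\eta T}/N\le(h\kappa)^{1/3}N^{-2/3}$, and its reciprocal adds twice that bound to the first term. ∎

### C.4 Proof of Theorem 3

Constants below depend only on $d,\beta,K_0,K_1,K_2,h$. Let $r_t=|\nabla U(x(t))|/\sqrt N$. As in Subsection C.2, each $r_t$ is bounded, (9) holds, and $\eta\,a(x(t))\le\frac14$. Since also $\eta\le1/(2\lambda)$, Lemma 2(c) gives
$$\Gamma[\eta G](x(t))\ge\frac{\eta N}2\,\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)-C_1\eta(1+r_t).\tag{12}$$

Let $\rho^2=\max_{t\in[T]}\mathbb Er_t^2<\infty$, attained at $t=m$. Follow the first $m-1$ steps by the test step $u_m=\nabla U/(2\beta)$. This field is $\frac12$-Lipschitz, and its gain at $x(m)$ is at least $\frac{3N}{8\beta}r_m^2-\frac34dN$. Lemma 1, (12), and $\eta T\le N$ give
$$\frac3{8\beta}\rho^2\le h+\frac34d+C_1(1+\rho),$$
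so $\rho\le C_2$.

Now apply Lemma 1 to the $T$ actual steps. By (12),
$$\frac{\eta N}2\sum_t\mathbb E\,\mathsf{KSD}^2(\hat{\mathsf P}_t\|\mathsf Q)\le hN+C_1(1+C_2)N,$$
and convexity gives the bound $C/(\eta T)$.

Finally, let $\eta=c/\sqrt N$ and $T=\lceil N^{3/2}\rceil$ with $c\le\frac12$. Then $cN\le\eta T\le N$ and $a_t^2\le a_1^2+\kappa N$. The right side of (5) is therefore $O(\sqrt N)$, and (5) holds for every $N$ once $c$ is small enough. ∎
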